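# The Best and the Worst Secondary Algorithms for Boosting as Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

The boosting scheme of Mitsuboshi, Hatano, and Takimoto takes, in each iteration, the better of a Frank-Wolfe step and the proposal of an arbitrary secondary algorithm. On $m$ examples with capping parameter $\nu$, it maximizes the soft margin to accuracy $\epsilon$ in $O(\epsilon^{-2}\ln(m/\nu))$ iterations. We ask how far a secondary algorithm can improve this bound when $m\ll\epsilon^{-2}$, where sparsity arguments cannot show that it is tight.

The greediest choice, ERLPBoost, does not improve it at all. It needs $\Omega(\epsilon^{-2}\ln(m/\nu))$ iterations already on $\mathrm{polylog}(1/\epsilon)$ examples, with a max-edge weak learner and no ties. In contrast, we construct a non-greedy secondary algorithm with which the short-step scheme stops in $O(m\ln(m/\epsilon))$ iterations. For small $\epsilon$ this is optimal among all boosters. If the short step is replaced by exact line search, then *every* secondary algorithm needs $\Omega(m^2\ln^2(1/\epsilon))$ iterations, and this dependence on $\epsilon$ is tight.

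## 1 Introduction

Soft margin boosters differ in how much work they do between two calls to the weak learner. C-ERLPBoost [4] takes one Frank-Wolfe (FW) step on a smoothed soft margin. ERLPBoost [3] maximizes that objective over all past hypotheses, and LPBoost [2] does so without smoothing. Mitsuboshi, Hatano, and Takimoto [1] explain these connections and derive a scheme in which a FW step competes with a secondary algorithm. Their MLPBoost uses LPBoost in that role.

The iteration bound in [1] is the same for every secondary algorithm, since its proof uses only the progress of the FW step. This leaves open whether a secondary algorithm can help in the worst case. The question matters most for $m<\epsilon^{-2}$, which is also the range of all the benchmarks in [1]. An optimal classifier needs at most $m+1$ hypotheses, so there is room for improvement.

We make three contributions.

First, the two secondary algorithms discussed in [1] give no improvement. For MLPBoost this follows from a small example. For ERLPBoost, we simulate about $\epsilon^{-2}$ orthogonal hypotheses on polylogarithmically many examples.

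Second, another secondary algorithm improves the bound to $O(m\ln(m/\epsilon))$, which is the best possible for small $\epsilon$. It beats the FW step while staying deep inside the convex hull of the past hypotheses. On our smallest hard instances for ERLPBoost, it takes $O(m^{1.01})$ iterations, whereas ERLPBoost takes $\exp(m^{\Omega(1)})$.

Third, the FW rule limits what any secondary algorithm can achieve. Line search gains at least as much as the short step in each iteration, yet it at least squares the optimal number of iterations.

**Table 1.** Worst-case numbers of iterations, with $L=\ln(m/\nu)$. All rows hold together if $\epsilon$ is small, $\nu\le m/64$, and $m$ is a power of two with $\ln^{131}(1/\epsilon)\le m\le\epsilon^{-1/20}/10$.

| FW rule | Secondary algorithm | Lower bound | Upper bound |
|---|---|---|---|
| short step | LPBoost rule | $\Omega(L/\epsilon^2)$, Prop. 1 | $O(L/\epsilon^2)$ [1] |
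| either | ERLPBoost rule | $\Omega(L/\epsilon^2)$, Thm. 1 | $O(L/\epsilon^2)$ [1, 3] |
| line search | best possible | $\Omega(m^2\ln^2\frac1\epsilon)$, Thm. 3 | $O(m^4\ln^2\frac1\epsilon)$, Thm. 2 |
| short step | best possible | $\Omega(m\ln\frac1\epsilon)$, Thm. 3 | $O(m\ln\frac1\epsilon)$, Thm. 2 |

## 2 Basic definitions

We identify a hypothesis $h$ with its *column* $a\in[-1,1]^m$, whose $i$th entry is the label of example $i$ times the value of $h$ on it. As in [1], hypotheses are real-valued. Throughout,
$$1\le\nu\le m/2,\qquad 0<\epsilon\le1/2,\qquad L=\ln(m/\nu),\qquad \eta=2L/\epsilon\ge1/\epsilon .$$
Let $\mathcal P^m_\nu$ be the set of distributions on $[m]$ with entries at most $1/\nu$. The relative entropy $\Delta(d)=\sum_id_i\ln(md_i)$ lies in $[0,L]$ on this set. The soft margin of $x\in\mathbb R^m$ and its smoothing are
$$\rho(x)=\min_{d\in\mathcal P^m_\nu}d^\top x,\qquad F(x)=\min_{d\in\mathcal P^m_\nu}\Big[d^\top x+\frac1\eta\Delta(d)\Big].$$
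In the notation of [1], $F(x)=-\tilde f^\star(-x)$. We have $\rho\le F\le\rho+\epsilon/2$.

The function $F$ is concave and 1-Lipschitz for $\|\cdot\|_\infty$, and $\nabla F(x)$ is the minimizing distribution. In particular, if the distribution proportional to $\exp(-\eta x)$ lies in $\mathcal P^m_\nu$, it equals $\nabla F(x)$. Since $\Delta$ is 1-strongly convex for $\|\cdot\|_1$, two standard inequalities hold (see [4]):
$$\|\nabla F(x)-\nabla F(z)\|_1\le\eta\|x-z\|_\infty,\tag{1}$$
$$\frac1{2\eta}\|q-\nabla F(x)\|_1^2\le q^\top x+\frac1\eta\Delta(q)-F(x)\qquad(q\in\mathcal P^m_\nu).\tag{2}$$

### 2.1 Boosting

In iteration $t=0,1,\dots$, the booster sends $d_t\in\mathcal P^m_\nu$ to the weak learner. It receives a column $a_{t+1}$ whose *edge* $d_t^\top a_{t+1}$ is at least an unknown guarantee $g$. Let $K_t=\mathrm{CH}(a_1,\dots,a_t)$ be the convex hull of the columns received. The goal is to find $x\in K_t$ with $\rho(x)\ge g-\epsilon$. A *max-edge* weak learner returns a column of largest edge in its class, and then $g$ is the optimal soft margin.

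All our lower bounds show that $K_t$ contains no such $x$. They are therefore independent of the stopping criterion.

### 2.2 The Frank-Wolfe scheme

> **Algorithm 1** (the scheme of [1]). Send the uniform distribution $d_0$ and set $x_1=a_1$. For $t=1,2,\dots$:
> 1. Send $d_t=\nabla F(x_t)$ and receive $a_{t+1}$.
> 2. Let $\epsilon_t=\min_{0\le s\le t}d_s^\top a_{s+1}-F(x_t)$. If $\epsilon_t\le\epsilon/2$, output $x_t$.
> 3. Compute the FW point $x_t'=x_t+\lambda_t(a_{t+1}-x_t)$.
> 4. Obtain a point of $K_{t+1}$ from the secondary algorithm.
> 5. Let $x_{t+1}$ be the one of these two points with larger $F$.

The secondary algorithm may use everything computed so far, which does not affect the analysis in [1]. The *LPBoost rule* maximizes $\rho$ on $K_{t+1}$, and the *ERLPBoost rule* maximizes $F$ there.

Let $G_t=d_t^\top(a_{t+1}-x_t)$. The *short step* is
$$\lambda_t=\min\Big\{1,\frac{G_t}{\eta\|a_{t+1}-x_t\|_\infty^2}\Big\},$$
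and *line search* maximizes $F(x_t')$ over $\lambda_t\in[0,1]$. Suppose that iteration $t$ does not stop. From $F(x_t)\ge d_t^\top x_t$ and (1), both rules satisfy
$$G_t\ge\epsilon_t>\epsilon/2,\qquad\lambda_t\ge\epsilon/(8\eta),\qquad F(x_t')>F(x_t).\tag{3}$$
The short step also satisfies
$$\lambda_t\le1/(\eta G_t),\qquad F(x_t')-F(x_t)\ge\lambda_tG_t/2.\tag{4}$$

## 3 Related work

Lower bounds of order $\epsilon^{-2}$ for boosting and Lagrangian relaxation [6, 7] count the columns in a good solution. The classical lower bounds for FW methods [8, 9] and their recent extension [10] do the same. Such arguments cannot give more iterations than the dimension, a limitation noted in [11]. The $\Omega(m)$ bound for LPBoost [5] is also linear in $m$. The bound in Theorem 1 can be exponential in a power of $m$.

Several lower bounds do exceed the dimension. They concern Kelley's unregularized method [12, Section 3.3.2], exact termination of Wolfe's method under a particular insertion rule [13], and FW without corrections [14]. Closest to Theorem 1 is a result of Pokutta [15]: on strongly convex sets, fully corrective FW can have error $\Omega(T^{-2})$ after $T$ steps, while the optimal rate is $T^{-4}$. Our separation is exponential, and the faster method is itself a FW method with corrections. A general framework for corrective steps is given in [16]. Its linear rates depend on sharpness and on the geometry of a polytope, whereas Theorem 2 depends on neither.

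When queries are unrestricted, logarithmic dependence on $1/\epsilon$ is classical [17]; see [18] for recent work on linear oracles. The issue in Theorem 2 is that each query must be the gradient at a point of $K_t$ that is at least as good as the FW point. We use the universal barrier [19] and Grünbaum's inequality [20]. Theorem 3(a) is the resisting oracle argument of [17], adapted to boosting. The new statement there is part (b).

The proof of Theorem 1 borrows three tools: the dyadic factorization of prefix sums, familiar from private counting [21], variable-density sampling [22], and the intervals of a binary indexed tree [23].

## 4 Main results

### 4.1 Lower bounds for MLPBoost and ERLPBoost

The case of MLPBoost is simple, because its LPBoost proposals may all be rejected.

**Proposition 1.** *Let $\nu\le m/64$ and $\epsilon\le1/100$. There is a class of three hypotheses on which short-step MLPBoost with a max-edge weak learner needs at least $L/(3200\epsilon^2)$ iterations.*

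*Proof.* Split the examples into groups $X,Y,Z$ with $|X|=\lceil\nu\rceil$ and $|Z|=\lceil m/2\rceil$, so that $|Y|\ge m/4$. Take the columns that have the following values on these groups:
$$a=(0,0,1),\qquad b=(-8\epsilon,8\epsilon,1/2),\qquad c=(2\epsilon,2\epsilon,2\epsilon).$$
The first column returned is $a$.

Consider $x=(1-w)a+wb$ with $w\le1/200$. Relative to an example of $Y$, the weight $\exp(-\eta x_i)$ is at most $(m/\nu)^{1/6}$ on $X$ and at most $e^{-\eta/2}$ on $Z$. The resulting distribution satisfies the cap. It gives $X$ mass at most $8(\nu/m)^{5/6}\le1/4$, and $Z$ mass at most $\epsilon$. So $a$ has edge at most $\epsilon$, while $b$ has edge at least $4\epsilon$ and is returned.

We have $G_t\le8\epsilon(1-w)$ and $\|b-x\|_\infty=(1-w)/2$. Hence the short step increases $w$ by at most $32\epsilon/\eta$. On the whole segment $\rho(x)=-8\epsilon w$, so the LPBoost rule proposes $a$, which is rejected by (3). Thus $c$ is not found for $\eta/(6400\epsilon)$ iterations. Until then $\rho\le0$ on $K_t$, while $g\ge2\epsilon$. ∎

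ERLPBoost stops as soon as it receives a column twice, so a hard instance for it needs many columns. The next lemma, proved in Appendix A, supplies a long *run* of them.

**Lemma 1.** *Let $k$ be a sufficiently large integer, $n=2^k$, and $0<\alpha\le n^{-1/2}k^{-16}$. There are a power of two $N\le2k^{32}$ and vectors $c_1,\dots,c_J\in[-2,2]^N$, with $J\ge n/4$, that have the following property. For each $0\le j\le J$ there are $\omega_1,\dots,\omega_j\ge0$ of sum at most $6n$ such that the distribution $q_j\propto\exp(-\alpha\sum_{l\le j}\omega_lc_l)$ satisfies:*

1. *Its entries are $(1+o(1))/N$, uniformly as $k\to\infty$.*
2. *$q_j^\top c_l\le0$ for $l\le j$, with equality if $\omega_l>0$.*
3. *If $j<J$, then $l=j+1$ is the unique maximizer of $q_j^\top c_l$, and the maximum lies in $[\alpha,9\alpha]$.*

One run has length $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$. We reach the exact order by repeating it.

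**Theorem 1.** *Let $\epsilon$ be sufficiently small, let $m$ be a power of two with $\ln^{131}(1/\epsilon)\le m\le\epsilon^{-3}$, and let $1\le\nu\le m/2$. There is a finite class on which ERLPBoost with a max-edge weak learner needs $\Omega(\epsilon^{-2}\ln(m/\nu))$ iterations. In each of these iterations the max-edge column is unique.*

*Proof.* **Parameters.** Let $\alpha=16\epsilon$. Apply Lemma 1 with the largest $k$ such that $\alpha^22^kk^{32}\le1$, so that $k=\Theta(\ln(1/\epsilon))$. Let $R$ be the largest power of two with
$$R\le L/(4800\alpha^2n).\tag{5}$$
Then $1\le R=O(k^{33})$, and hence $4RN\le\sqrt m$.

The examples form a product $\Omega_0\times\Omega_1\times\Omega_2\times\Omega_3$. A vector on one factor is also regarded as a vector on the product.

* On $\Omega_0=\{1,2\}$, let $v=(1,-1/2)$. The distribution $(1/3,2/3)\propto\exp(-\frac{2\ln2}3v)$ gives $v$ mean zero.

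* The factor $\Omega_1$ has $m/(4RN)$ points. Let $2^i$ be the largest power of two not exceeding $\min\{m/\nu,\sqrt m\}$, so that $i\ge\max\{1,L/3\}$. Let $\chi$ be the indicator of a $2^{-i}$ fraction of $\Omega_1$. Put $\mu_0=2^{-i}$, and $\mu_r=0.6+r/(10R)$ for $r\in[R]$. Let $p_r\propto\exp(\beta_r\chi)$ give $\chi$ mean $\mu_r$. Since $e^{\beta_r}=(2^i-1)\mu_r/(1-\mu_r)$, we have $\beta_0=0$, and $L/8\le\beta_r\le3L$ for $r\ge1$.

* The factor $\Omega_2$ consists of $R$ pairs. Let $u_r$ equal $(1,-1)$ on the $r$th pair and zero elsewhere, and put $\zeta_r=\mathbf 1-100Ru_r$. For $0\le s\le R$, the intermediate value theorem gives $\tau_s\in(0,0.011)$ with
$$\frac{\sinh\tau_s}{s\cosh\tau_s+R-s}=\frac1{100R}.$$
Under $p_s'\propto\exp(\tau_s\sum_{r\le s}u_r)$, the mean of $\zeta_r$ is $0$ for $r\le s$ and $1$ for $r>s$.

* The factor $\Omega_3=[N]$ carries the vectors of Lemma 1.

**The class.** Put $\theta=100\alpha R$ and $b_r=\theta(\mu_r\mathbf 1-\chi-\zeta_r)$. List first $v$ and $-v$, and then, for $r=1,\dots,R$,
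$$\underbrace{\tfrac\alpha4\big(1-\tfrac r{2R}\big)\zeta_r}_{\text{gate }r},\qquad\underbrace{\tfrac12b_r}_{\text{anchor }r},\qquad\underbrace{\tfrac14(c_1+b_r),\ \dots,\ \tfrac14(c_J+b_r)}_{\text{run }r}.$$
These columns lie in $[-1,1]^m$, because $\alpha R^2=o(1)$. The class consists of the list and the column $\frac32\epsilon\mathbf 1$, so $g\ge\frac32\epsilon$. We show that the weak learner returns the list in order.

Under a distribution that depends only on the coordinate in $\Omega_0$, all columns other than $\pm v$ have edge at most $\alpha/4$. Thus $v$, of edge $1/4$, is returned first. By symmetry, $d_1=\nabla F(v)$ is again such a distribution. Since $d_1^\top v\le F(v)\le-1/2+\epsilon/2$, the second column is $-v$.

Now consider any prefix of the list that contains $\pm v$. Suppose that it has $r$ anchors, $s\in\{r,r+1\}$ gates, and $j$ columns of run $r$, where $j=0$ if $r=0$. We claim that the next query is
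$$d=(1/3,2/3)\otimes p_r\otimes p_s'\otimes q_j .$$
This distribution lies in $\mathcal P^m_\nu$, because
$$m\|d\|_\infty\le\tfrac43\cdot0.7\cdot2^i\cdot e^{0.011}(1+o(1))\le2^i\le m/\nu .$$

**Edges under $d$.** The columns $\pm v$ and the gates in the prefix have edge zero. The other gates have strictly decreasing edges in $[\alpha/8,\alpha/4)$. For $r'\in[R]$,
$$d^\top b_{r'}\ \begin{cases}\le-10\alpha&\text{if }r'<r\text{ or }r'>s,\\=0&\text{if }r'=r,\\\ge10\alpha&\text{if }r'=s=r+1.\end{cases}$$
Lemma 1 gives $d^\top c_l\le9\alpha$ for all $l$. So anchors and runs with $r'<r$ or $r'>s$ have negative edges, and every column of the prefix has edge at most zero. For a proper prefix there are three cases.

* If $s=r+1$, anchor $s$ has edge $\frac12d^\top b_s>\frac14(9\alpha+d^\top b_s)$. It beats run $s$ and all gates.
* If $s=r\ge1$ and $j<J$, the next column of run $r$ has edge at least $\alpha/4$. It beats the rest of that run and all gates.
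* Otherwise gate $r+1$ has the largest edge.

In every case the next column of the list is the unique maximizer, with edge at least $\alpha/8=2\epsilon$.

**ERLPBoost queries $d$.** We have $d\propto\exp(-E)$, where
$$E=\frac{2\ln2}3v+\frac{\tau_s}{100R}\sum_{r'\le s}\zeta_{r'}+\beta_r\zeta_r+\Big(\frac{\beta_r}\theta-\alpha\sum_l\omega_l\Big)b_r+\alpha\sum_l\omega_l(c_l+b_r).$$
The last three terms are omitted if $r=0$. For $r\ge1$, (5) gives $\beta_r/\theta\ge6\alpha n$. So $E$ is a nonnegative combination of columns of the prefix that have edge zero. Their coefficients sum to at most
$$1+\frac8\alpha(3L+0.001)+\frac{4\beta_r}\theta\le\frac{32L}\alpha=\eta .$$
Add equal weights on $v$ and $-v$ to make the sum exactly $\eta$. Then $x=E/\eta$ lies in $K_t$, with $\nabla F(x)=d$ and $d^\top x=0$. No column of the prefix has a larger edge, so $x$ maximizes $F$ on $K_t$. By (2), every maximizer has gradient $d$. This proves the claim.

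The distribution $d$ also shows that $\rho\le0<g-\epsilon$ on $K_t$. The list has more than $Rn/4=\Omega(L/\epsilon^2)$ columns. ∎

### 4.2 An optimal secondary algorithm

Fix $M\ge32m$, and put
$$\sigma=\frac{\epsilon^2}{M^2\eta},\qquad\delta=\frac\sigma{100m},\qquad\Lambda=m\ln\frac4\delta,\qquad\hat K_t=K_t+[-\delta,\delta]^m .$$
For $z$ in the interior of $\hat K_t$, define the polar body and its log-volume:
$$P_t(z)=\{y: y^\top(x-z)\le1\ \text{ for all }x\in\hat K_t\},\qquad V_t(z)=\ln\mathrm{vol}\,P_t(z).$$
Up to scaling, $V_t$ is the universal barrier [19]. It is convex and smooth, and it tends to infinity at the boundary. Its gradient is $m+1$ times the centroid of $P_t(z)$. These facts follow from the identity
$$m!\,\mathrm{vol}\,P_t(z)=\int\exp\big(y^\top z-\max_{x\in\hat K_t}y^\top x\big)\,dy .$$
We have $\hat K_t-z\subset[-4,4]^m$, and $\hat K_s-x\supset[-\delta,\delta]^m$ for $x\in K_s$. Therefore
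$$V_s(x)\le V_t(z)+\Lambda\qquad\text{for all }s,t,\ x\in K_s,\ z\in\operatorname{int}\hat K_t.\tag{6}$$

The algorithm keeps a point $z_t\in\operatorname{int}\hat K_t$ with $\|z_t-x_t\|_\infty\le\delta$, starting from $z_1=x_1$.

> **Algorithm 2** (centering rule). In iteration $t$:
> 1. If $\lambda_t\le1/2$, set $z_t'=z_t+\lambda_t(a_{t+1}-z_t)$. Otherwise set $z_t'=x_t'$.
> 2. If $\max_{K_{t+1}}F\le F(x_t')+\sigma$, set $z_{t+1}=z_t'$ and return $x_t'$.
> 3. Otherwise let $z_{t+1}$ minimize $V_{t+1}(z)-\frac M{\epsilon_t}F(z)$ subject to $F(z)\ge F(x_t')+2\delta$. Return a point of $K_{t+1}$ within $\ell_\infty$-distance $\delta$ of $z_{t+1}$.

**Lemma 2.** *Algorithm 2 is well defined, its output becomes $x_{t+1}$, and*
$$V_{t+1}(z_{t+1})\le V_{t+1}(z_t')+0.06+M\,\frac{F(x_{t+1})-F(x_t)}{\epsilon_t}.$$

*Proof.* This is clear in step 2. In step 3, let $x^*$ maximize $F$ on $K_{t+1}$, and put $\hat z=(1-s)z_t'+sx^*$ with $s=3\delta/\sigma=0.03/m$. Since $\|z_t'-x_t'\|_\infty\le\delta$, concavity gives
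$$F(\hat z)\ge F(x_t')-\delta+s\sigma=F(x_t')+2\delta.$$
So $\hat z$ is feasible, and a minimizer exists. The output has value at least $F(x_t')+\delta$ and is accepted.

The inclusion $\hat K_{t+1}-\hat z\supset(1-s)(\hat K_{t+1}-z_t')$ gives $V_{t+1}(\hat z)\le V_{t+1}(z_t')+0.06$. Now compare $z_{t+1}$ with $\hat z$, and use $F(z_{t+1})-F(\hat z)\le F(x_{t+1})-F(x_t)$. ∎

Call iteration $t$ *regular* if $t=1$ or $\epsilon_t\ge\epsilon_{t-1}/2$.

**Lemma 3.** *Suppose that iteration $t$ does not stop.*

*(a) If $\lambda_t\le1/2$, then $V_{t+1}(z_t')\le V_t(z_t)+2m\lambda_t$. If $t$ is also regular, we may subtract $0.45$ from the right side.*

*(b) If $t$ is regular, then $d_t^\top(x-x_t)\le4m\epsilon_t/M$ for all $x\in K_t$.*

*Proof.* Write $P=P_t(z_t)$, $b=a_{t+1}-z_t$, and $\lambda=\lambda_t$. If $\lambda\le1/2$, the set $\hat K_{t+1}-z_t'$ contains $(1-\lambda)(\hat K_t-z_t)$ and the points $(1-\lambda)b$ and $-\lambda b$. Hence
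$$(1-\lambda)P_{t+1}(z_t')\subset Q:=\{y\in P:\ 1-1/\lambda\le y^\top b\le1\}.$$
This gives the first claim of (a). For regular $t$ we prove (b) together with $\mathrm{vol}\,Q\le(1-1/e)\,\mathrm{vol}\,P$, which gives the second claim.

*Case 1: $z_t$ was computed in step 3.* Since $\nabla F$ never vanishes, the KKT conditions hold. They show that the centroid of $P$ is $\bar y=\vartheta\nabla F(z_t)$, with
$$\vartheta\ge\frac M{(m+1)\epsilon_{t-1}}\ge\frac M{2(m+1)\epsilon_t}.$$
By (1), for $x\in[-1,1]^m$ the numbers $\nabla F(z_t)^\top(x-z_t)$ and $d_t^\top(x-x_t)$ differ by at most $3\eta\delta\le\epsilon_t/M$. Thus $\bar y^\top b\ge\vartheta\epsilon_t/2\ge1$.

Grünbaum's inequality [20] states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Applied to $\{y:y^\top b\ge1\}$, it gives the bound on $\mathrm{vol}\,Q$. Since $\bar y\in P$, we also have $d_t^\top(x-x_t)\le1/\vartheta+\epsilon_t/M$ on $K_t$, which implies (b).

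*Case 2: $t=1$, or $z_t$ was set in step 2.* Let $x^*$ maximize $F$ on $K_t$, and put $d^*=\nabla F(x^*)$. By (2),
$$\frac1{2\eta}\|d^*-d_t\|_1^2+d^{*\top}(x^*-x_t)\le F(x^*)-F(x_t)\le\sigma .$$
Both terms on the left are nonnegative. So $\|d^*-d_t\|_1\le\sqrt2\,\epsilon/M$, and $d^{*\top}(x-x_t)\le\sigma$ on $K_t$. Hence $d_t^\top(x-x_t)\le3\epsilon/M$ on $K_t$, which implies (b).

It also follows that $d^*/(2\sigma)\in P$ and $d^{*\top}b\ge\epsilon/4$. As $0\in P$, the range of $y^\top b$ on $P$ has length at least $\epsilon/(8\sigma)$. A hyperplane section of $P$ has area at most $m\,\mathrm{vol}\,P$ divided by the width in the normal direction, because $P$ contains a double cone over the section. By (3),
$$\frac{\mathrm{vol}\,Q}{\mathrm{vol}\,P}\le\frac m\lambda\cdot\frac{8\sigma}\epsilon\le\frac{64m}{M^2}<1-\frac1e .\qquad∎$$

**Theorem 2.** *Use Algorithm 2 as the secondary algorithm, with any weak learner.*

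*(a) With the short step and $M=32m$, Algorithm 1 stops in $O(m\ln(m/\epsilon))$ iterations.*

*(b) With line search and $M=240m^3$, it stops in $O(m^4\ln^2(m/\epsilon))$ iterations.*

*Proof.* Suppose that iterations $1,\dots,T$ do not stop. For $s\le t$ we have $0\le F(x_t)-F(x_s)\le\epsilon_s-\epsilon_t$, and $\epsilon_1\le2$. Hence at most $\log_2(4/\epsilon)$ iterations are irregular, and
$$\sum_{t<T}\frac{F(x_{t+1})-F(x_t)}{\epsilon_t}\le\sum_{t<T}\ln\frac{\epsilon_t}{\epsilon_{t+1}}\le\ln\frac4\epsilon .\tag{7}$$
Let $S$ be the number of $t<T$ with $\lambda_t>1/2$. Sum the bounds of Lemma 2 and Lemma 3(a), using (6) in place of the latter for these $S$ iterations. Since (6) also gives $V_T(z_T)\ge V_1(z_1)-\Lambda$, we obtain
$$0.39\,T\le2m\sum_{t<T}\lambda_t+O\Big(M\ln\frac4\epsilon+(S+1)\Lambda\Big).\tag{8}$$
For both values of $M$, we have $\Lambda=O(m\ln(m/\epsilon))$.

(a) By (4) and (7), $\sum_{t<T}\lambda_t\le2\ln(4/\epsilon)$. If $\lambda_t>1/2$, then (4) gives $\epsilon_t<2/\eta\le2\epsilon$ and $\epsilon_{t+1}\le\frac34\epsilon_t$. So $S\le5$, and (8) gives the result.

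(b) Let $H$ be the number of regular $t<T$ with $\lambda_t\ge1/(20m)$. Iterations with smaller steps contribute at most $0.1T$ to the first term on the right of (8). It therefore suffices to show that $H=O(m^3\ln(m/\epsilon))$.

Put $p=M/m$, and consider the family of vectors in $\mathbb R^{m+1}$
$$\mathcal U_t=\{\delta e_1,\dots,\delta e_{m+1}\}\cup\{(\epsilon_t/\epsilon_s)^p\,(x_s',1):s<t\}.$$
Let $D_t$ be the largest absolute determinant of $m+1$ of its members. Then $D_1=\delta^{m+1}$, $D_T\le(m+1)^{m+1}$, and
$$D_{t+1}\ge(\epsilon_{t+1}/\epsilon_t)^{p(m+1)}D_t.\tag{9}$$

Let $t$ be counted in $H$, and put $y=(d_t,-d_t^\top x_t)$. For $s<t$, concavity and Lemma 3(b) give
$$-(\epsilon_s-\epsilon_t)\le F(x_s')-F(x_t)\le y^\top(x_s',1)\le4m\epsilon_t/M .$$
Since $(w-1)w^{-p}\le1/p$ for $w\ge1$, every $u\in\mathcal U_t$ has $|y^\top u|\le4m\epsilon_t/M$. On the other hand,
$$y^\top(x_t',1)=\lambda_tG_t\ge\frac{\epsilon_t}{20m}\ge2(m+1)\frac{4m\epsilon_t}M .$$
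Expand $(x_t',1)$ in a basis attaining $D_t$. Some coefficient has absolute value at least 2. Exchanging that basis vector for $(x_t',1)$ improves (9) by a factor of 2. Multiplying over $t$ gives $H=O(pm\ln(4/\epsilon)+m\ln(m/\delta))$, as required. ∎

The bound $O(L/\epsilon^2)$ of [1] continues to hold in both cases. Theorem 2 counts iterations only, and we make no claim that Algorithm 2 is cheap to run.

### 4.3 Lower bounds for every secondary algorithm

Line search never returns a point worse than the newest column alone. We show that this property is enough to let the weak learner restart a search problem many times.

**Theorem 3.** *Let $m\ge16$ and $\epsilon\le(10m)^{-20}$. For each statement below there is a deterministic adaptive weak learner, with a finite class and guarantee $g=1/2$, for which it holds.*

*(a) Every booster needs $\Omega(m\ln(1/\epsilon))$ iterations.*

*(b) Algorithm 1 with line search needs $\Omega(m^2\ln^2(1/\epsilon))$ iterations for every secondary algorithm.*

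*Proof.* We construct columns with guarantee $0$ and entries in $[-1/2,1/2]$. Adding $\frac12\mathbf 1$ to all of them gives the theorem. The weak learner returns the zero column if the prescribed column has negative edge or the construction has ended.

Let $r=\epsilon^{1/20}\le1/(10m)$ and $n=\lfloor m/8\rfloor\ge2$. For $i\in[n]$ put $u_i=e_{n+2i-1}-e_{n+2i}$.

A *search* starts with the box $Z=[-r^4,r^4]^n$ and treats each coordinate $i$ exactly $\lfloor\log_3(1/r)\rfloor$ times. Given a query $d$, it compares $d^\top u_i$ with the midpoint of the $i$th side of $Z$. If $d^\top u_i$ is larger, it keeps the lower third of that side and sets $s=1$. Otherwise it keeps the upper third and sets $s=-1$. Let $\theta$ be the new endpoint, and put $w=s(u_i-\theta\mathbf 1)$. The side had length at least $6r^5$, so
$$d^\top w\ge r^5,\qquad s(z_i-\theta)\le0\ \text{ for all }z\text{ in the new box}.\tag{10}$$
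A search has $\Omega(m\ln(1/\epsilon))$ steps.

(a) Run one search and return $-r^6\mathbf 1+\frac14w$ at each step. The edges are positive by (10). For $z$ in the final box, the distribution $\frac1m\mathbf 1+\frac12\sum_iz_iu_i\in\mathcal P^m_\nu$ gives every returned column edge at most $-r^6<-\epsilon$.

(b) **Phases.** Call the first $n$ examples *markers*. Let $\langle k\rangle\in[n]$ be congruent to $k$ modulo $n$. For $1\le k\le n\log_{16}(1/r)$, put $\gamma_k=16^{-k/n}\ge r$ and
$$b_k=-\gamma_kr^6\mathbf 1+2mr^6e_{\langle k-1\rangle}+\frac1\eta\Big(e_{\langle k\rangle}\ln\frac1{\gamma_k}+\sum_{i\in[n],\,i\ne\langle k\rangle}e_i\ln\frac1\epsilon\Big).$$
The last term has entries in $[0,r^{10}]$.

The distribution $c_k\propto\exp(-\eta b_k)$ has weight $1$ on each non-marker, $\gamma_k$ on marker $\langle k\rangle$, and at most $\epsilon$ on each other marker. Its normalizing constant lies in $[7m/8,m]$. So it satisfies the cap, and $c_k=\nabla F(b_k)$. Put $\ell_k=c_k^\top b_k$. Then
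$$-\gamma_kr^6\le\ell_k\le-\gamma_kr^6+2r^{10}<-\epsilon .$$
For $l<k$ we have $\gamma_l-\gamma_k\ge r/n\ge r^2$, and hence $\ell_l<\ell_k$.

Phase $k$ begins by returning $b_k$. It then runs a fresh search, returning at each step
$$\ell_k\mathbf 1+\tfrac14\Big[w+r^2\big(e_{\langle k\rangle}-(c_k)_{\langle k\rangle}\mathbf 1\big)\Big].\tag{11}$$

**A certificate.** During phase $k$, let $q=c_k+\frac12\sum_iz_iu_i\in\mathcal P^m_\nu$ for any $z$ in the current box. We claim that every column returned so far has edge at most $\ell_k$ under $q$. Note that $q^\top b_l=c_k^\top b_l$ for all $l$.

* For $b_k$ the claim holds with equality. For the search of phase $k$ it follows from (10).
* For $b_l$ with $l<k$ and $\langle l-1\rangle\ne\langle k\rangle$, the edge is at most $-\gamma_lr^6+2r^{10}<\ell_k$.
* If $l<k$ and $\langle l-1\rangle=\langle k\rangle$, then $k-l\ge n-1$, so $\gamma_l\ge4\gamma_k$. The edge of $b_l$ is at most $(-4+\frac{16}7)\gamma_kr^6+r^{10}<\ell_k$.
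* For a search column of phase $l<k$, we have $(c_l)_{\langle l\rangle}\ge\gamma_l/m$ and $(c_k)_{\langle l\rangle}\le\gamma_l/(2m)$. The bracket in (11) has edge at most $2r^4-r^3/(2m)<0$. So the column has edge below $\ell_l$.

Thus $\rho\le\ell_k<-\epsilon$ on $K_t$ throughout phase $k$.

**The edges are nonnegative.** The column $b_1$ has positive edge under the uniform distribution. Once $b_k$ has been returned, line search and step 5 of Algorithm 1 ensure that
$$F(x_t)\ge F(b_k)=\ell_k+\Delta(c_k)/\eta .$$
Apply (2) with the certificate $q$. Since $c_k$ is constant on the non-markers, $\Delta(q)-\Delta(c_k)$ is the relative entropy of $q$ from $c_k$. Therefore
$$\|d_t-q\|_1^2\le2\big(\Delta(q)-\Delta(c_k)\big)\le2\sum_j\frac{(q_j-(c_k)_j)^2}{(c_k)_j}\le m^2r^8 .$$
It follows that $(d_t)_{\langle k\rangle}\ge(c_k)_{\langle k\rangle}-mr^4\ge\gamma_k/(2m)$.

If the next column is (11), its edge is at least $-r^6+\frac14(r^5-mr^6)>0$. If it is $b_{k+1}$, its edge is at least $(\gamma_k-\gamma_{k+1})r^6>0$. So all $\Omega(m\ln(1/\epsilon))$ phases are completed, and each takes $\Omega(m\ln(1/\epsilon))$ iterations. ∎

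## 5 Conclusion

For small $\epsilon$, the best secondary algorithm brings the short-step scheme of [1] down to $\Theta(m\ln(1/\epsilon))$ iterations. Demanding more progress per iteration destroys this gain. Line search at least squares the bound, and full correction restores $\Theta(\epsilon^{-2}\ln(m/\nu))$ already on polylogarithmic samples.

These are worst-case results for real-valued hypotheses. The exponents in the conditions on $m$ and $\epsilon$ are not optimized, and the lower bounds of Theorems 1 and 3 do not reach practical parameter values. We leave open the exact power of $m$ for line search, which lies between 2 and 4, and whether a computationally cheap secondary algorithm can match Theorem 2(a).

## References

1. R. Mitsuboshi, K. Hatano, E. Takimoto. Boosting as Frank-Wolfe. arXiv:2209.10831, 2022.
2. A. Demiriz, K. Bennett, J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 2002.
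3. M. Warmuth, K. Glocer, S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.
4. S. Shalev-Shwartz, Y. Singer. On the equivalence of weak learnability and linear separability: new relaxations and efficient boosting algorithms. *Machine Learning*, 2010.
5. M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. *NIPS*, 2007.
6. P. Klein, N. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
7. A. Grønlund, K. G. Larsen, A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
8. M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
9. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
10. R. Zhao. On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex Hölder smooth functions. arXiv:2609.34101, 2026.
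11. S. Vijaykumar. Frank Wolfe meets metric entropy. arXiv:2205.08634, 2022.
12. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
13. J. De Loera, J. Haddock, L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *STOC*, 2018.
14. J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
15. S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
16. J. Halbey, S. Rakotomandimby, M. Besançon, S. Designolle, S. Pokutta. Efficient quadratic corrections for Frank-Wolfe algorithms. arXiv:2506.02635, 2025.
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
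19. Y. Nesterov, A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
20. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
21. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
22. F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, 2014.
23. P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

## A Technical lemmas and proofs

Throughout the appendix, $k,n,\alpha$ are as in Lemma 1, and implied constants are absolute. For $\xi\in\mathbb R^n$, let $\mathrm{TV}(\xi)=\sum_{t=1}^n|\xi_t-\xi_{t+1}|$, with $\xi_{n+1}=0$.

The next lemma gives $n$ vectors in dimension $\mathrm{polylog}(n)$ that behave like an orthonormal system on coefficient sequences of small variation.

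**Lemma 4.** *There are a power of two $N\le2k^{32}$ and vectors $\phi_1,\dots,\phi_n\in[-\frac32,\frac32]^N$ with the following properties.*

*(a) $\|\sum_{s\in I}\phi_s\|_\infty\le(k+1)\sqrt{|I|}$ for every interval $I\subset[n]$.*

*(b) If $\mathrm{TV}(\xi)\le k^7$, the distribution $q\propto\exp(\alpha\sum_s\xi_s\phi_s)$ has entries $(1+o(1))/N$. The vector $y(\xi)=(q^\top\phi_s/\alpha)_{s\in[n]}$ satisfies $\|y(\xi)-\xi\|_\infty\le k^{-5}$.*

*Proof.* Generate one coordinate of all the vectors as follows. Choose $j\ge1$ with probability $1/(j(j+1))$. Divide the positive integers into consecutive blocks of length $2^j$, and give each block an independent uniform sign. Let $\phi_s$ be $\sqrt{j(j+1)2^{-j}}$ times the sign of its block, negated if $s$ lies in the second half of the block.

Then $\mathbb E\phi_s^2=\sum_j2^{-j}=1$. If the smallest block containing $s\ne s'$ has length $2^{j_0}$, then
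$$\mathbb E\phi_s\phi_{s'}=-2^{-j_0}+\sum_{j>j_0}2^{-j}=0 .$$
Complete blocks sum to zero, so
$$\Big|\sum_{s\in I}\phi_s\Big|\le\sqrt{j(j+1)2^{-j}}\,\min\{|I|,2^j\}.$$
The sequence $j(j+1)2^{-j}$ is at most $3/2$ and is nonincreasing for $j\ge2$. Treating $j\le k$ and $j>k$ separately gives (a). It also gives $|\phi_s\Phi_t|\le2k^2$, where $\Phi_t=\sum_{s\le t}\phi_s$.

Let $N$ be a power of two in $[k^{32},2k^{32}]$. Draw $N/2$ coordinates independently and append their negatives. Write $\hat{\mathbb E}$ for the average over these $N$ coordinates. By Hoeffding's inequality,
$$\big|\hat{\mathbb E}\,\phi_s\Phi_t-\mathbf 1[s\le t]\big|\le k^{-13}\qquad\text{for all }s,t\in[n],$$
except with probability at most $2\cdot4^ke^{-k^2/16}<1$. Fix a successful outcome.

Let $Y=\sum_s\xi_s\phi_s=\sum_t(\xi_t-\xi_{t+1})\Phi_t$. If $\mathrm{TV}(\xi)\le k^7$, then
$$|\alpha Y|\le2k^{-8},\qquad|\phi_sY|\le2k^9,\qquad|\hat{\mathbb E}\,\phi_sY-\xi_s|\le k^{-6}.$$
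The first bound gives the claim on the entries of $q$. By the symmetry of the coordinates,
$$y_s(\xi)=\frac{\hat{\mathbb E}\,\phi_s\sinh(\alpha Y)}{\alpha\,\hat{\mathbb E}\cosh(\alpha Y)}=\hat{\mathbb E}\big[\phi_sY(1+O(k^{-16}))\big]=\xi_s+O(k^{-6}).\qquad∎$$

### A.1 Proof of Lemma 1

We impose constraints that raise the coordinates of $y$ to about 1, from left to right. Whenever a dyadic interval is complete, one more constraint raises its average slightly. This makes the older constraints inside it slack, and so keeps the variation small.

**The constraints.** Let $B=k^5$ and $\Gamma=4k$. For $1\le c\le\lfloor n/B\rfloor$, *cell* $c$ is the interval $I_c=\{(c-1)B+1,\dots,cB\}$. Let $2^{j(c)}$ be the largest power of two dividing $c$, and put $h_c=1+j(c)/k\in[1,2]$. For even $c$, let
$$D_c=\bigcup_{c-2^{j(c)}<c'<c}I_{c'} .$$
Every cell $c'$ inside $D_c$ has $h_{c'}\le h_c-1/k$. If $c'<c$ are even, then $D_{c'}\cup I_{c'}$ is either contained in $D_c$ or disjoint from it.

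A *piece* is either a single position in an odd cell or an entire even cell. Put $\kappa_I=3k^{-3}$ for pieces of the first kind and $\kappa_I=k^{-3}$ for the second. Let $I^-$ be the interval of length $|I|$ immediately before $I$. Write $\bar y_I$ for the average of $y$ on $I$, with the convention that $y_0$ is the constant 1.

For each piece $I$ in a cell $c$, define the affine function
$$f_I(y)=1-\bar y_I/h_c+\kappa_I\,\bar y_{I^-}.$$
For each even $c$, define
$$f_{D_c}(y)=1-\bar y_{D_c}/h_c,\qquad\psi_c=\Gamma f_{D_c}-(\Gamma-1)f_{I_c}.$$
List the functions $f_I$ of the pieces from left to right, and insert $\psi_c$ immediately after $f_{I_c}$ for each even $c$. The list has length $J\ge n/4$.

To each listed function $f$ associate the vector $\alpha f(0)\mathbf 1+\sum_s(\partial f/\partial y_s)\phi_s$. These vectors are $c_1,\dots,c_J$. Under the distribution of Lemma 4(b), the vector of $f$ has edge $\alpha f(y(\xi))$.

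The vector of $f_I$ has $\ell_\infty$-norm at most $3/2+o(1)$. The function $\psi_c$ involves only averages over intervals of length at least $B$. By Lemma 4(a), its vector has norm $\alpha+O(\Gamma k/\sqrt B)=o(1)$. So all the vectors lie in $[-2,2]^N$.

**The weights.** Fix a prefix of the list, and let $t$ be the last position covered by its pieces, with $t=0$ for the empty prefix. Call the following sets *live*:

* the maximal sets among those $D_c$ for which $\psi_c$ is in the prefix;
* the pieces of the prefix that lie in no such $D_c$.

The live sets partition $[t]$. If $D_c$ is live, so is $I_c$. Write $h_I=h_c$ when $I=D_c$ or $I$ is a piece in cell $c$.

Let $c_0$ be the last cell all of whose listed functions are in the prefix. Among cells $1,\dots,c_0$, live pieces occur only in $c_0$ and in the cells obtained by repeatedly deleting the lowest binary one of $c_0$. At most one later cell has been started. Hence there are at most $(k+1)(B+1)$ live sets.

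For $u=(u_I)_{I\text{ live}}$ with entries in $[0,3]$, put
$$\xi(u)=-\sum_{I\text{ live}}u_I|I|h_I\nabla f_I=\sum_{I\text{ live}}u_I\mathbf 1_I-\sum_{I\text{ live piece}}\kappa_Iu_Ih_I\mathbf 1_{I^-\cap[n]}.$$
This vector is supported on $[t]$, and $\mathrm{TV}(\xi(u))\le7(k+1)(B+1)\le k^7$. Each position lies in at most two sets $I^-$. Thus Lemma 4 gives, uniformly in $u$,
$$u_I+h_If_I\big(y(\xi(u))\big)=h_I+O(k^{-3})\in[0,3].$$
The left side defines a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point $u$. At that point, $y=y(\xi(u))$ satisfies
$$f_I(y)=0\quad\text{and}\quad y_s=h_I+O(k^{-3})\qquad(s\in I,\ I\text{ live}),\tag{12}$$
$$|y_s|\le k^{-5}\qquad(s>t).\tag{13}$$

For live $D_c$, the function $f_{D_c}=\frac1\Gamma\psi_c+(1-\frac1\Gamma)f_{I_c}$ is a convex combination of two functions of the prefix, and both vanish at $y$. Consequently $\xi(u)=-\sum_f\omega_f\nabla f$, where $\omega\ge0$ is supported on functions of the prefix that vanish at $y$. Moreover,
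$$\sum_f\omega_f=\sum_{I\text{ live}}u_I|I|h_I\le6n .$$
With these weights, $q_j$ is the distribution of Lemma 4(b) for $\xi(u)$. This proves property 1 and the equality in property 2.

**The remaining functions of the prefix.** Each of them belongs to a cell $c'$ inside a live $D_c$. If it is $\psi_{c'}$, then also $D_{c'}\subset D_c$. By (12), its value is
$$1-h_c/h_{c'}+O(\Gamma k^{-3})\le-\frac1{2k}+O(k^{-2})<0 .$$
This completes property 2.

**The functions after the prefix.** By (12) and (13), all coordinates of $y$ lie in $[-k^{-5},2+o(1)]$. Every piece $I$ after position $t$ has
$$f_I(y)=1+\kappa_I\bar y_{I^-}+O(k^{-5}).\tag{14}$$
If an even cell $I_c$ lies after $t$, then $f_{I_c}(y)\ge1-O(k^{-5})$ and $f_{D_c}(y)\le1+k^{-5}$. Hence
$$\psi_c(y)\le1+O(k^{-4}).\tag{15}$$
There are three possibilities for the next function of the list.

*It is $f_{\{t+1\}}$.* Its value is at least $1+(3-o(1))k^{-3}$. By (13)–(15), later single positions have value $1+O(k^{-5})$, later even cells have value at most $1+(2+o(1))k^{-3}$, and later $\psi_c$ have value at most $1+O(k^{-4})$.

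*It is $f_{I_c}$ with $c$ even.* Its value is at least $1+(1-o(1))k^{-3}$. For every later piece $I$, the set $I^-$ lies after $t$. So all later functions have value at most $1+O(k^{-4})$.

*It is $\psi_c$.* Then $I_c$ is live, so $\psi_c(y)=\Gamma(h_c-\bar y_{D_c})/h_c$. Write $\ell=j(c)$. For each $i=0,\dots,\ell-1$, the set $D_c$ contains the $2^i$ cells ending at cell $c-2^i$, and these groups partition $D_c$. By (12), $y=1+i/k+O(k^{-3})$ on the $i$th group. Therefore
$$h_c-\bar y_{D_c}=\frac1k\cdot\frac{\sum_{i<\ell}(\ell-i)2^i}{2^\ell-1}+O(k^{-3})=\frac1k\Big(2-\frac\ell{2^\ell-1}\Big)+O(k^{-3}).$$
Thus $2-o(1)\le\psi_c(y)\le8+o(1)$. All later functions have value at most $1+O(k^{-3})$.

In each case the next function is the unique maximizer, and its value lies in $[1,9]$. This proves property 3. ∎
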